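# Finite linear-span combinations of monotone problems in infinite-dimensional Hilbert spaces: only weighted sums preserve monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**
The inertial method of Khan, Cholamjiak and Kazmi replaces several monotone equilibrium problems by their weighted sum, which is known to create false solutions. We ask whether another finite formula can replace the sum. We work with monotone 1-Lipschitz operators that have a common zero in an infinite-dimensional Hilbert space, and with deterministic linear-span rules that make finitely many adaptive evaluations. We prove that every such rule whose output is always monotone is a weighted sum with constant weights. For two or more operators, false solutions remain unavoidable if the output only has to be continuous and quasimonotone. Further, we consider rules that exclude false solutions through the inequality satisfied by sums of inverse strongly monotone operators. With at most $k\ge2$ evaluations of each operator, the infimum of their worst-case monotonicity defects, relative to the sum of the squared Lipschitz constants, is exactly $1/(k-1)$. Rules built from $K$-mappings approach this value.

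**Keywords** Combination of equilibrium problems · Monotone operator · Common zero · Linear-span rule · $K$-mapping · Lower bound

**Mathematics Subject Classification** 47H05 · 47J25 · 49J40 · 90C60

## 1 Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $P_V$ is the orthogonal projection onto a closed subspace $V$. An operator $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *$\alpha$-inverse strongly monotone* if this product is at least $\alpha\|Ax-Ay\|^2$. It is *quasimonotone* if
$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0 .$$
Monotone and pseudomonotone operators are quasimonotone.

For a bifunction $F$ on a closed convex set $C$, the equilibrium problem of Blum and Oettli (1994) asks for a point of
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
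Suwannaut and Kangtunyakarn (2013) proposed solving $N$ monotone problems with a common solution through the identity
$$\mathrm{EP}\Big(\sum_{i=1}^Nw_iF_i\Big)=\bigcap_{i=1}^N\mathrm{EP}(F_i),\qquad w_i>0,\quad \sum_{i=1}^N w_i=1. \tag{1.1}$$
Khuangsatung and Kangtunyakarn (2014) treated inclusion problems in the same way. Khan et al. (2018) joined both combinations with inertia and with the $K$-mapping of Kangtunyakarn (2011). However, Ha et al. (2019) observed that two skew bifunctions can cancel, so that (1.1), and the convergence theorems based on it, fail.

The difficulty is already present for $C=H$ and $F_i(x,y)=\langle A_ix,y-x\rangle$, where the $A_i$ are monotone and Lipschitz. The common solutions then form the set
$$\Omega(A)=\{x\in H: A_1x=\dots=A_Nx=0\}.$$
If the $A_i$ are 1-inverse strongly monotone, then $R=\sum_iA_i$ is monotone and satisfies
$$\langle Rx,x-p\rangle\ge\sum_{i=1}^N\|A_ix\|^2,\qquad \forall x\in H,\ p\in\Omega(A). \tag{1.2}$$
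This inequality excludes false solutions. For merely monotone operators, one may try to keep both properties by transforming the $A_i$ before adding them.

A natural candidate is the extragradient operator $A(I-\gamma A)$. Gorbunov et al. (2022) proved that, for small $\gamma$, it is inverse strongly monotone when $A$ is affine. For nonlinear $A$, they showed that this property holds relative to the zeros but can fail between other points. Related restrictions on Runge–Kutta formulas with fixed coefficients were obtained by Burrage and Butcher (1979), Dahlquist and Jeltsch (1979), and Sanz-Serna and Zygalakis (2020). In another direction, Ryu (2020) proved uniqueness and impossibility theorems for resolvent splittings with fixed linear coefficients. These results do not cover formulas whose coefficients and length depend on the observed values. They also demand more of the resulting operator than monotonicity.

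Prompted by these works, we study all deterministic formulas that use finitely many evaluations and obey the linear-span condition of first-order complexity theory (Nesterov 2004). We call them *rules*. Their coefficients may depend on the observed data in any way, even discontinuously. For monotone 1-Lipschitz operators on $H$ with a common zero, we prove the following.

1. A rule whose output is always monotone equals $\sum_iw_iA_i$ for constants $w_i\ge0$ (Theorem 3.1).
2. If $N\ge2$, one fixed linear system gives false solutions for every rule whose output is always monotone, or always continuous and quasimonotone (Corollary 3.1).
3. Suppose that a rule guarantees (1.2) with at most $k$ evaluations of each operator. Then $k\ge2$, and a bound $\langle Rx-Ry,x-y\rangle\ge-\rho\big(\sum_iL_i^2\big)\|x-y\|^2$, where $L_i$ is the Lipschitz constant of $A_i$, can hold for all inputs only if $\rho\ge1/(k-1)$. Every $\rho>1/(k-1)$ is achieved (Theorem 3.2).

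Comparing two runs through the differences of their stages is an idea from the Runge–Kutta literature cited above. Here it meets two obstacles. The two runs may use different coefficients, and finite monotone Lipschitz data need not extend to an operator of the same class (Ryu et al. 2020). Lemma 2.3 overcomes both. Finally, we apply the results to an inertial proximal method and give examples showing the role of the assumptions.

## 2 Preliminaries

We first describe the model and then prove five lemmas.

**Definition 2.1** A *system* on a Hilbert space $X$ is a tuple $A=(A_1,\dots,A_N)$ of monotone 1-Lipschitz operators $X\to X$ with a common zero.

**Definition 2.2** A *rule* $R$ is a deterministic procedure which, given $x\in H$ and access to the values of a system $A$ on $H$, computes
$$y_j=x-\sum_{l<j}c_{jl}a_l,\qquad a_j=A_{i_j}y_j\qquad(j=1,\dots,k)$$
and returns
$$R_Ax=\sum_{j=1}^kb_ja_j .$$
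The indices $i_j$, the real coefficients $c_{jl},b_j$, and the decision to stop are arbitrary functions of $x$ and of the values obtained so far. The length $k$ is finite in each run, but it need not be bounded. The rule is *separating* if $R_A$ satisfies (1.2) for every system $A$.

**Remark 2.1** We shall use the following facts.

(a) We may assume that no pair $(i_j,y_j)$ is repeated in a run, since a known value can be reused. Then the pairs $(i_j,c_j)$ are distinct, where $c_j$ is the row $(c_{jl})_l$ padded with zeros.

(b) If another system satisfies $A'_{i_j}y_j=a_j$ for all $j$, it has the same run and the same output at $x$.

(c) Orthogonal direct sums of systems are systems. Let $V$ be a finite-dimensional subspace containing $x$, all $a_j$ and a common zero. Then the *compression* $(P_VA_i|_V)_i$ is a system on $V$. Its direct sum with any system on $V^\perp$ that vanishes at $0$ has the same run at $x$ as $A$.

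(d) Every $R_A$ vanishes on $\Omega(A)$. For a separating rule, the zero set of $R_A$ is exactly $\Omega(A)$.

We call $\tau=(k,(i_j),(c_{jl}),(b_j))$ the *tableau* of a run. The space $\mathcal T$ of all tableaux is a countable disjoint union of Euclidean spaces.

We recall the Kirszbraun–Valentine theorem (Valentine 1945): a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Call an operator $M$ *$\delta$-robust* if it is $(1-\delta)$-Lipschitz and $\langle Mx-My,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$.

**Lemma 2.1** *For all $\delta,r>0$ there is $\varepsilon>0$ with the following property. Let $M$ be $\delta$-robust, and let $y_j$ be finitely many points with mutual distances at least $r$. If $\|y_j'-y_j\|\le\varepsilon$ and $\|a_j'-My_j\|\le\varepsilon$ for all $j$, then some $\delta/2$-robust operator maps each $y_j'$ to $a_j'$.*

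**Proof** The map $y_j'\mapsto a_j'-My_j'$ has Lipschitz constant at most $4\varepsilon/(r-2\varepsilon)$, which is at most $\delta/2$ for small $\varepsilon$. Extend it and add the extension to $M$. □

The next lemma gives a small system that produces linearly independent values under every rule.

**Lemma 2.2** *Let $0<\varepsilon\le1/4$. There are a separable Hilbert space $W$, a unit vector $u\in W$ and a system $B$ on $W$ such that:*

(i) *$B_i0=0$ and $\|B_iw\|\le2\varepsilon$ for all $w$;*

(ii) *$\|(I-4B_i)w-(I-4B_i)w'\|<\|w-w'\|$ whenever $w\ne w'$;*

(iii) *if $\xi$ is a nonzero multiple of $u$, the pairs $(i_j,c_j)$ are distinct, and*
$$\eta_j=\xi-\sum_{l<j}c_{jl}g_l,\qquad g_j=B_{i_j}\eta_j, \tag{2.1}$$
*then $\xi,g_1,\dots,g_k$ are linearly independent.*

**Proof** Let $W=\mathbb Ru\oplus W_1\oplus\dots\oplus W_N$, where each $W_i$ is a copy of $\ell^2$. The Gaussian kernel is strictly positive definite on every Euclidean space (Wendland 2005), and hence on $W$. Its reproducing kernel space is separable, because $W$ is separable and the kernel is continuous. So there are maps $\Phi_i:W\to W_i$ with
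$$\langle\Phi_i(w),\Phi_i(w')\rangle=\exp(-\|w-w'\|^2/2).$$
Each $\Phi_i$ is 1-Lipschitz, and its values at distinct points are linearly independent unit vectors. Put
$$\varphi(w)=\frac{w}{1+\|w\|},\qquad \psi_i(w)=\frac{\exp(-\|w\|)\Phi_i(w)-\Phi_i(0)}6,\qquad B_i=\varepsilon(\varphi+\psi_i).$$
Then (i) is clear.

At a point of norm $t$, the derivative of $\varphi$ is self-adjoint with spectrum in $[(1+t)^{-2},1]$. The local Lipschitz constant of $\psi_i$ there is at most $\frac13\exp(-t)\le\frac12(1+t)^{-2}$. Hence that of $I-\varphi-\psi_i$ is at most $1-\frac12(1+t)^{-2}$. Since
$$I-4B_i=(1-4\varepsilon)I+4\varepsilon(I-\varphi-\psi_i),$$
integration along segments gives (ii). In particular, $B_i$ is monotone and $\frac12$-Lipschitz.

For (iii), suppose that $\xi,g_1,\dots,g_{j-1}$ are independent. Then $\eta_j\ne0$, and $\eta_j\neq\eta_l$ whenever $l<j$ and $i_l=i_j$. Therefore $\Phi_{i_j}(\eta_j)$ lies outside the span of $u$, the vectors $\Phi_i(0)$, and the vectors $\Phi_{i_l}(\eta_l)$ with $l<j$. By induction, this span contains $\xi,g_1,\dots,g_{j-1}$ and $\eta_j$. Thus it does not contain $g_j$. □

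Let $A$ be a system on a finite-dimensional subspace $V\subset H$. Let $\mathcal U$ be the set of linear isometries $U:W\to V^\perp$ whose range has infinite codimension. It is a nonempty complete metric space in the operator norm, since orthogonal projections at distance less than one have equal rank. For $U\in\mathcal U$, define a system on $H$ by
$$A_i^U=A_iP_V+UB_iU^*.$$

Fix a rule, a point $x\in V$ and a nonzero multiple $\xi$ of $u$. Let $\tau(U)$ be the tableau of the run of $A^U$ at $x+U\xi$. The queries of this run are $y_j+U\eta_j$ and its values are $a_j+Ug_j$. Here $y_j,a_j\in V$ are given by the recursion of Definition 2.2, and $\eta_j,g_j$ by (2.1). These four vectors are continuous functions of the tableau and do not otherwise depend on $U$. The map $U\mapsto\tau(U)$ may be completely irregular.

**Lemma 2.3** *In this setting, the following holds for all $U$ outside a meagre subset of $\mathcal U$. Let $c_{jl},b_j$ be the coefficients of $\tau(U)$. Let $v,m_1,\dots,m_k$ be vectors in a Euclidean space $E$ such that $\|v\|=1$ and*
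$$z_j:=v-\sum_{l<j}c_{jl}m_l\ne0,\qquad\langle m_j,z_j\rangle=0,\qquad\|m_j\|\le\|z_j\|. \tag{2.2}$$
*Then, for every $\sigma>\sum_jb_j\langle m_j,v\rangle$, there are a system $A'$ on $H$ and points $X\ne X'$ with*
$$\langle R_{A'}X,X-X'\rangle<\frac\sigma2\|X-X'\|^2,\qquad\langle R_{A'}X',X'-X\rangle<\frac\sigma2\|X-X'\|^2. \tag{2.3}$$

**Proof** The proof has four steps.

*Step 1. The exceptional set.* We use a category argument that goes back to Blumberg (1922). Let $(O_n)$ be a countable base of $\mathcal T$ and put $\mathcal S_n=\tau^{-1}(O_n)$. Each set $\mathcal S_n\setminus\operatorname{int}\overline{\mathcal S_n}$ is nowhere dense. Fix $U$ outside their union, and put $\tau_0=\tau(U)$. Then, for every neighbourhood $O$ of $\tau_0$, the closure of $\tau^{-1}(O)$ is a neighbourhood of $U$.

*Step 2. Conditions that hold near $\tau_0$.* For $z\ne0$ and $m$ in $E$, define
$$M(z,m)y=\frac{\langle m,z\rangle y+\langle z,y\rangle m-\langle m,y\rangle z}{\|z\|^2}.$$
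This operator maps $z$ to $m$, has norm $\|m\|/\|z\|$, and has symmetric part $\langle m,z\rangle\|z\|^{-2}I$.

By (2.2), the operators $S_j=M(z_j,m_j)$ are skew and have norm at most one. Keeping them fixed, redefine the vectors recursively by
$$z_j=v-\sum_{l<j}c_{jl}m_l,\qquad m_j=\big(\beta I+(1-2\beta)S_j\big)z_j .$$
For small $\beta>0$ we still have $z_j\ne0$ and $\sum_jb_j\langle m_j,v\rangle<\sigma$. We now also have $\langle m_j,z_j\rangle>0$ and $\|m_j\|<\|z_j\|$. By Lemma 2.2(iii), there is a bounded linear map $T:W\to E$ with $T\xi=v$ and $Tg_j(\tau_0)=m_j$. Then $T\eta_j(\tau_0)=z_j$.

We can choose $\delta\in(0,\frac12)$, $r>0$ and a compact neighbourhood $O$ of $\tau_0$, with fixed length and indices, such that every $\tau\in O$ has the following two properties.

(a) We have $\sum_jb_j\langle Tg_j,v\rangle<\sigma$ and $T\eta_j\ne0$, and each $M_j:=M(T\eta_j,Tg_j)$ is $\delta$-robust.

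(b) Let $G:W\to V^\perp$ be linear with $\|G-U\|\le r$. For each $i$, the points $0$ and $G\eta_j$ with $i_j=i$ have mutual distances greater than $2r$. Moreover, some $\delta$-robust operator $\widehat B_i$ on $V^\perp$ maps $0$ to $0$ and each of these $G\eta_j$ to $Gg_j$.

Property (a) follows from continuity. For (b), first let $\tau=\tau_0$ and $G=U$. The points in question are distinct, and by Lemma 2.2(ii) the map $I-4UB_iU^*$ has Lipschitz constant less than one on this finite set. Extend it to a contraction $C_i$ of $V^\perp$. Then $(I-C_i)/4$ is robust and takes the required values. Lemma 2.1 gives (b) for nearby $\tau$ and $G$.

Fix also a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on some interval $[0,r_1]$ with $r_1>0$, vanishes on $[r,\infty)$, and satisfies $|t\chi'(t)|\le\delta/3$. It exists because $\int_0^r dt/t=\infty$.

*Step 3. Runs with almost equal tableaux.* Choose linear isometries $\iota_s:E\to H$, $s=1,2,\dots$, whose ranges are orthogonal to each other, to $V$ and to $UW$. For small $h>0$, put
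$$U_s=U(I-2h^2T^*T)^{1/2}+\sqrt2\,h\,\iota_sT .$$
Then $U_s\in\mathcal U$, and $\|U_s-U\|=O(h)$ uniformly in $s$. Fix $h$ so small that $\|U_s-U\|\le r$, that every $U_s$ lies in the closure of $\tau^{-1}(O)$, and that $h\|T\eta_j\|\le r_1$ throughout $O$.

Pick $\widetilde U_s\in\mathcal U$ with $\|\widetilde U_s-U_s\|<1/s$ and $\tau_s:=\tau(\widetilde U_s)\in O$. After passing to a subsequence, $\tau_s\to\tau_*\in O$. From now on, vectors and coefficients written without an argument belong to $\tau_*$.

For $s\ne s'$, put $G=(U_s+U_{s'})/2$ and $\iota=(\iota_s-\iota_{s'})/\sqrt2$. Then $\|G-U\|\le r$, the map $\iota$ is an isometry whose range is orthogonal to that of $G$, and
$$U_s=G+h\iota T,\qquad U_{s'}=G-h\iota T .$$

*Step 4. One system that contains both runs.* Identify $\iota E$ with $E$ and write $V^\perp=Y\oplus E$. For $(w,z)\in Y\oplus E$, define
$$D_i(w,z)=\Big(P_Y\widehat B_iw,\ \ \frac z2+\sum_{j:\,i_j=i}\chi\big(\|(w-G\eta_j,z)\|\big)\Big(M_j-\frac I2\Big)z\Big).$$
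The cutoffs in the sum have disjoint supports. Hence the derivative of the second component is the sum of two terms. The first acts on $z$ by a convex combination of $I/2$ and one $M_j$, so it is $\delta$-robust on $E$. The second comes from differentiating the cutoff and has norm at most $\frac32\sup_t|t\chi'(t)|\le\delta/2$. Integrating along segments shows that $D_i$ is $\delta/2$-robust. Also,
$$D_i0=0,\qquad D_{i_j}U_s\eta_j=U_sg_j,\qquad D_{i_j}U_{s'}\eta_j=U_{s'}g_j .$$

For each $i$, the points appearing here are separated by a positive distance independent of $s$ and $s'$. Furthermore,
$$\widetilde U_s\eta_j(\tau_s)-U_s\eta_j\to0,\qquad\widetilde U_sg_j(\tau_s)-U_sg_j\to0 .$$
So, for large $s\ne s'$, Lemma 2.1 gives a system $D'$ on $V^\perp$ that vanishes at $0$ and satisfies $D'_{i_j}\widetilde U_n\eta_j(\tau_n)=\widetilde U_ng_j(\tau_n)$ for $n\in\{s,s'\}$.

Put $A'=A\oplus D'$, $X=x+\widetilde U_s\xi$ and $X'=x+\widetilde U_{s'}\xi$. By Remark 2.1(b), the runs of $A'$ at $X$ and $X'$ are those of $A^{\widetilde U_s}$ and $A^{\widetilde U_{s'}}$. As $s,s'\to\infty$, we have $X-X'=2h\iota v+o(1)$, and the two outputs are
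$$\sum_jb_j(a_j+Gg_j)\pm h\iota\sum_jb_jTg_j+o(1).$$
The first sum is bounded and orthogonal to $\iota E$. Thus both inner products in (2.3) tend to $2h^2\sum_jb_j\langle Tg_j,v\rangle$, while $\|X-X'\|^2\to4h^2$. Property (a) now gives (2.3). □

The last two lemmas are needed for the sharp constant. Each evaluation $a_j=Ay_j$ confines the zeros to the half-space $\{p:\langle a_j,y_j-p\rangle\ge0\}$. We show that, for suitable data, a zero can lie on the boundaries of all these half-spaces.

**Lemma 2.4** *Let $y_1,\dots,y_k\in H$, let $a_1,\dots,a_k\in H$ be linearly independent, and suppose that*
$$\|(4a_j-y_j)-(4a_l-y_l)\|\le\|y_j-y_l\|\qquad\text{for all }j,l.$$
*Then there are a monotone 1-Lipschitz operator $A$ on $H$ and a zero $p$ of $A$ such that $Ay_j=a_j$ and $\langle a_j,y_j-p\rangle=0$ for all $j$.*

**Proof** By independence, some $p_0$ satisfies $\langle a_j,y_j-p_0\rangle=0$ for all $j$. Translating the points $y_j$, we may assume that $p_0=0$. Let $Y$ be the span of all $y_j$ and $a_j$. For large $r>1+\max_j\|y_j\|$, the Kirszbraun–Valentine theorem gives a 1-Lipschitz map $C:Y\to Y$ with $Cy_j=4a_j-y_j$ and with $Cy=0$ for $\|y\|\ge r-1$. On $Y\oplus\mathbb R$, define
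$$q(y,t)=\max_{\|w\|\le r}\big(2\langle w,y\rangle-t\|w\|^2\big),$$
$$F(y,t)=\big(y,\,-q(y,t)\big)+\big(tC(y/t),\,-\langle C(y/t),y\rangle\big),$$
where the second summand is taken to be zero for $t\le0$.

The function $q$ is Lipschitz. For $t>0$, the second summand has the form $tf(y/t)$, where $f$ is Lipschitz with bounded support. Its derivatives are therefore bounded, and it tends uniformly to zero as $t\downarrow0$. Hence $F$ is Lipschitz.

The first summand is monotone. Indeed, if $t\ge t'$ and $w$ attains the maximum at $(y,t)$, then
$$q(y,t)-q(y',t')\le2\langle w,y-y'\rangle-(t-t')\|w\|^2,$$
and consequently
$$\|y-y'\|^2-\big(q(y,t)-q(y',t')\big)(t-t')\ge\|y-y'-(t-t')w\|^2 .$$
The second summand vanishes outside the closed cone $\|y\|\le(r-1)t$.

On the open cone $\|y\|<rt$, we have $q=\|y\|^2/t$. With the monotone operator $M=I+C$, this gives $F(tw,t)=t\,(Mw,-\langle Mw,w\rangle)$. On this cone,
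$$\big\langle F(tw,t)-F(t'w',t'),\,(tw,t)-(t'w',t')\big\rangle=tt'\langle Mw-Mw',w-w'\rangle\ge0 .$$
So $F$ is monotone near every point except possibly the origin. Being continuous, it is monotone along every segment, and hence monotone.

Write $F=(F_1,F_2)$ and put
$$A(y,s)=\frac14\Big(F_1(y,1+s/L),\ \frac1LF_2(y,1+s/L)\Big).$$
This operator is monotone. Since $F_1$ is 2-Lipschitz in $y$, the Lipschitz constant of $A$ is at most $\frac12+O(1/L)$, which is less than one for large $L$. We have $A(y_j,0)=(a_j,0)$ because $\langle a_j,y_j\rangle=0$, and $A(0,-L)=0$. Identify $\mathbb R$ with a line in $Y^\perp$, extend $A$ by a direct sum with zero, and take $p=(0,-L)$. □

**Lemma 2.5** *Let $k\ge2$ and $\kappa=1/(k-1)$. Let $a_1,\dots,a_k$ lie in the closed unit ball of $H$, and let $c_{jl}$, $l<j$, be any real numbers. Then there are a unit vector $v$ and vectors $m_1,\dots,m_k$ in $\mathbb R^{k+1}$ that satisfy (2.2) and*
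$$\langle m_j,v\rangle=-\kappa\sum_{l<j}c_{jl}\langle a_j,a_l\rangle,\qquad j=1,\dots,k. \tag{2.4}$$

**Proof** Fix $v$. We construct the $m_j$ successively so that (2.2) holds and
$$\langle m_j,m_l\rangle=-\kappa\langle a_j,a_l\rangle\qquad(l<j).$$
Then (2.4) follows from $\langle m_j,z_j\rangle=0$.

Suppose that $m_1,\dots,m_n$ have been chosen, where $0\le n<k$, and that $v,m_1,\dots,m_n$ are independent. Let $M$ be the span of $m_1,\dots,m_n$, and define the linear map $P:M\to H$ by $Pm_l=a_l$. Put
$$d=\operatorname{dist}(v,M),\qquad\mu=\|I+\kappa PP^*\|=1+\kappa\|P\|^2 .$$
We maintain the inequality
$$d^2/\mu\ge1-n/k, \tag{2.5}$$
which is trivial for $n=0$. Since $d\le1$, it implies $\mu\le k$.

Write $a=a_{n+1}$ and $z=z_{n+1}=de+z'$, where $e\perp M$ is a unit vector and $z'\in M$. In particular, $z\ne0$. Set
$$\gamma=\frac{\kappa\langle P^*a,z'\rangle}{d},\qquad\nu=\|z\|^2-\kappa^2\|P^*a\|^2 .$$
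We have $\kappa\|P^*a\|^2\le\mu-1$, $\ \kappa(1-1/\mu)\le1/k$, and $\kappa d^2\le(d^2+\kappa)/k$. Therefore
$$\frac{d^2}{\mu}(\gamma^2+\kappa\mu)\le\kappa\Big(1-\frac1\mu\Big)\|z'\|^2+\kappa d^2\le\frac{\|z\|^2+\kappa}k\le\frac{\nu+\kappa\mu}k. \tag{2.6}$$
By (2.5), this gives $\gamma^2\le\nu$, with strict inequality if $n+1<k$. Choose a unit vector $f$ orthogonal to $M$ and $e$, and put
$$m_{n+1}=-\kappa P^*a+\gamma e+\sqrt{\nu-\gamma^2}\,f .$$
Then $\|m_{n+1}\|=\|z\|$, $\ \langle m_{n+1},z\rangle=0$, and $\langle m_{n+1},m_l\rangle=-\kappa\langle a,a_l\rangle$ for $l\le n$.

If $n+1<k$, independence is preserved, and it remains to check (2.5) for the new quantities $d_+,\mu_+$. The vector $m_{n+1}+\kappa P^*a$ is orthogonal to $M$ and has squared norm $\nu$. The extended map $P$ sends it to $(I+\kappa PP^*)a$, whose norm is at most $\mu$. Hence
$$d_+^2=d^2(1-\gamma^2/\nu),\qquad\mu_+\le\mu+\kappa\mu^2/\nu .$$
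By (2.6),
$$\frac{d_+^2}{\mu_+}\ge\frac{d^2}\mu\Big(1-\frac{\gamma^2+\kappa\mu}{\nu+\kappa\mu}\Big)\ge\frac{d^2}\mu-\frac1k .$$
This completes the induction. □

## 3 Main results

We begin by classifying the rules that preserve monotonicity.

**Theorem 3.1** *Let $H$ be an infinite-dimensional real Hilbert space, let $N\ge1$, and let $R$ be a rule in the sense of Definition 2.2.*

(i) *If $R_A$ is continuous and quasimonotone for every system $A$, then $R_Ax\in\operatorname{span}\{A_1x,\dots,A_Nx\}$ for every system $A$ and every $x\in H$.*

(ii) *The operator $R_A$ is monotone for every system $A$ if and only if there are constants $w_1,\dots,w_N\ge0$ such that*
$$R_Ax=\sum_{i=1}^Nw_iA_ix\qquad\text{for every system }A\text{ and every }x\in H .$$

**Proof** Nonnegative weighted sums are monotone. For the other assertions, note that either hypothesis makes every $R_A$ quasimonotone. We fix the system $B$ of Lemma 2.2 with $\varepsilon=1/4$ and proceed in four steps.

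*Step 1. In a generic run, only evaluations at the input point enter the output.*

Take $V,A,x,\xi$ as in Lemma 2.3, and let $U$ lie outside its meagre set. Suppose that $b_jc_{jl}\ne0$ for some $l<j$, and write $c=c_{jl}$. With orthonormal vectors $v,f,f'$, put
$$m_l=f,\qquad m_j=\pm\tfrac12(f+cv)+\tfrac12f',$$
and let every other $m_n$ be zero. Then $z_l=v$ and $z_j=v-cf$. No $z_n$ vanishes, because $v\notin\operatorname{span}\{m_l,m_j\}$. Thus (2.2) holds, and
$$\sum_nb_n\langle m_n,v\rangle=\pm b_jc/2 .$$
One choice of sign makes this negative. Then (2.3) with $\sigma=0$ contradicts quasimonotonicity.

So $b_j\ne0$ forces $c_j=0$, and
$$R_{A^U}X\in\operatorname{span}\{A^U_1X,\dots,A^U_NX\}\qquad\text{for }X=x+U\xi. \tag{3.1}$$
By Baire's theorem, one $U$ gives (3.1) for any prescribed countable family of pairs $(x,\xi)$.

*Step 2. Proof of (i).*

Let a system on $H$ and a point $x$ be given. Choose $V$ as in Remark 2.1(c), containing also all $A_ix$, and replace $A$ by its compression. For every $U$, the original output at $x$ equals $R_{A^U}x$ and lies in $V$. Choose $U$ so that (3.1) holds at all points $x+Uu/n$. Projecting onto $V$ gives
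$$P_VR_{A^U}(x+Uu/n)\in\operatorname{span}\{A_1x,\dots,A_Nx\}.$$
Letting $n\to\infty$ and using continuity proves (i).

For the rest of the proof, every $R_A$ is assumed monotone. Continuity is not assumed.

*Step 3. The weights are constant within one system.*

Let $A$ be a system on a finite-dimensional subspace $V_0$. Let $Z\perp V_0$ be a copy of $(\mathbb R^2)^N$ in $H$, and let $J$ be the rotation of $\mathbb R^2$ through a right angle. Define a system $S$ on $Z$ by
$$S_iz=(0,\dots,0,Jz_i,0,\dots,0).$$
Put $V=V_0\oplus Z$. We claim that there is $w\in\mathbb R^N$ such that the output for $A\oplus S$ at every $x+z\in V$ is
$$\sum_iw_i(A_ix+S_iz). \tag{3.2}$$
Here $A\oplus S$ is extended to $H$ by any system on $V^\perp$ that vanishes at $0$. The choice is irrelevant, because runs that start in $V$ stay in $V$.

Let $D$ be a countable dense subset of $V_0$. Choose $U$ so that (3.1) holds for $\widetilde A=(A\oplus S)^U$ at every point $Q+z$, where $Q=x+Uu/n$, $x\in D$, $n\ge1$, and $z$ has rational coordinates. At these points we can write
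$$R_{\widetilde A}(Q+z)=\sum_iw_i(Q,z)\big(\widetilde A_iQ+S_iz\big),\qquad\widetilde A_iQ\perp Z .$$

Fix $Q$ and put $Mz=\sum_iw_i(Q,z)S_iz$ for rational $z$. Then $\langle Mz,z\rangle=0$, and monotonicity gives
$$\pi(z,z'):=\langle Mz,z'\rangle+\langle Mz',z\rangle\le0 .$$
For $z''=-z-z'$, we have $\pi(z,z')+\pi(z,z'')+\pi(z',z'')=0$. Hence $\pi$ vanishes identically, so $M$ is the restriction of a skew linear map. The $i$th block of $Mz$ vanishes when $z_i=0$, so it depends only on $z_i$. It is therefore a fixed multiple of $Jz_i$. Thus $w_i(Q,z)$ has the same value $w_i(Q)$ for all rational $z$ with $z_i\ne0$.

Next compare $Q+z$ and $Q'+z'$, where all blocks of $z$ and $z'$ are nonzero. Monotonicity gives
$$\Gamma(Q,Q')+\sum_i\big(w_i(Q')-w_i(Q)\big)\langle Jz_i,z_i'\rangle\ge0,$$
where $\Gamma(Q,Q')$ does not depend on $z,z'$. The numbers $\langle Jz_i,z'_i\rangle$ take arbitrary rational values independently of each other. So $w_i(Q)=w_i$ does not depend on $Q$.

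The set of points on which we now know that $R_{\widetilde A}=\sum_iw_i\widetilde A_i$ has $V$ in its closure. By monotonicity of $R_{\widetilde A}$ and continuity of the $\widetilde A_i$,
$$\Big\langle R_{\widetilde A}X-\sum_iw_i\widetilde A_iX',\ X-X'\Big\rangle\ge0\qquad\forall X,X'\in V .$$
Take $X'=X-tv$ with $v\in V$, divide by $t$, and let $t\downarrow0$. Since $R_{\widetilde A}X$ and all $\widetilde A_iX$ lie in $V$, we obtain (3.2).

*Step 4. The weights do not depend on the system.*

Keep $V_0$ and $Z$ fixed. Let $p$ be a common zero of $A$, and let $z$ have no zero block. The run of $A\oplus S$ at $p+z$ stays in $p+Z$, so it coincides with the run of $0\oplus S$. By (3.2), its output determines $w$. Thus every system on $V_0$ has the same weights as the zero system.

Now take finitely many pairs $(A,x)$, where each $A$ is a system on $H$. Choose $V_0$ to contain, for each pair, the point $x$, a common zero, all $A_ix$, and all values of the run. By Remark 2.1(c) and (3.2) with $z=0$, a single vector $w$ gives $R_Ax=\sum_iw_iA_ix$ for all these pairs.

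Fix $x_0\ne0$, and always include the $N$ pairs at $x_0$ in which one operator is $I$ and the others are zero. These pairs determine $w$, so $w$ is universal. Finally, $w_iI$ is monotone, which gives $w_i\ge0$. □

The theorem shows that (1.1) cannot be repaired by changing the formula within this class, even if the combined problem only has to be continuous and quasimonotone.

**Corollary 3.1** *Let $H$ be infinite-dimensional and $N\ge2$. There is a linear system $A$ with $\Omega(A)=\{0\}$ and the following property. If a rule $R$ always returns monotone operators, or always returns continuous quasimonotone operators, then $R_A$ has a zero of norm one.*

**Proof** Write $H=\mathbb R^3\oplus H_1$, and let $e_1,e_2$ be orthonormal vectors in $\mathbb R^3$. Put
$$A_1(x,y)=(e_1\times x,\,y),\qquad A_i(x,y)=(e_2\times x,\,y)\quad(i\ge2).$$
This is a system whose only common zero is $0$. By Theorem 3.1, the restriction of $R_A$ to the unit sphere of $\mathbb R^3$ is a continuous tangent vector field. By the hairy ball theorem, every such field vanishes somewhere. □

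We now determine how much monotonicity a separating rule has to give up.

**Theorem 3.2** *Let $H$ be an infinite-dimensional real Hilbert space and let $N\ge1$.*

(i) *Let $R$ be a separating rule that evaluates each operator at most $k$ times per run. Then $k\ge2$. Moreover, for every $\rho<1/(k-1)$ there are a system $A$ with $A_2=\dots=A_N=0$ and points $x,y$ such that*
$$\langle R_Ax-R_Ay,x-y\rangle<-\rho\|x-y\|^2 .$$

(ii) *Let $k\ge2$, let $\lambda>0$ satisfy $\omega:=(1+\lambda)^{k-1}-1<\frac12$, and define*
$$R_A=\frac{2}{\lambda^2k(k-1)(1-2\omega)}\sum_{i=1}^N\big(I-(I-\lambda A_i)^k\big). \tag{3.3}$$
*This is a separating rule with at most $k$ evaluations of each operator. For every system with Lipschitz constants $L_1,\dots,L_N$,*
$$\langle R_Ax-R_Ay,x-y\rangle\ge-\frac{(1+\omega)^2}{1-2\omega}\cdot\frac{\sum_iL_i^2}{k-1}\,\|x-y\|^2. \tag{3.4}$$

*Since $\omega\to0$ as $\lambda\to0$, the constant $1/(k-1)$ in (i) is sharp.*

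**Proof** *Step 1. Separation constrains the coefficients.*

By restricting $R$ to systems with $A_2=\dots=A_N=0$, we may assume in (i) that $N=1$. Identify a line $V\subset H$ with $\mathbb R$, and take
$$Ay=\max\{-1,\min\{1,y/2\}\},\qquad x=2,\qquad\xi=u .$$
Take $B$ from Lemma 2.2 with a small $\varepsilon$, and choose $U$ outside the meagre set of Lemma 2.3. Put $X_0=x+Uu$, so that $\|A^UX_0\|\ge1$.

Let $Y_j$ and $\alpha_j$, $j=1,\dots,n$, be the queries and values of the run of $A^U$ at $X_0$. We have $n\le k$, and (1.2) gives $n\ge1$. Note that $Y_1=X_0$. By Lemma 2.2, the $\alpha_j$ are independent and satisfy $\|\alpha_j\|^2\le1+4\varepsilon^2$. The map $4A^U-I$ is 1-Lipschitz, being a direct sum of 1-Lipschitz maps.

Lemma 2.4 gives an operator with the same run at $X_0$ and with a zero $p$ such that $\langle\alpha_j,Y_j-p\rangle=0$ for all $j$. Applying (1.2) to this operator, we obtain
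$$1\le\|\alpha_1\|^2\le\sum_jb_j\langle\alpha_j,X_0-p\rangle=\sum_jb_j\langle\alpha_j,X_0-Y_j\rangle=\sum_{l<j}b_jc_{jl}\langle\alpha_j,\alpha_l\rangle. \tag{3.5}$$
In particular, $n\ge2$.

*Step 2. The lower bound.*

Apply Lemma 2.5 to the $n$ vectors $\alpha_j/\sqrt{1+4\varepsilon^2}$. It gives $v,m_1,\dots,m_n$ satisfying (2.2), and by (3.5),
$$\sum_jb_j\langle m_j,v\rangle\le-\frac1{(n-1)(1+4\varepsilon^2)}\le-\frac1{(k-1)(1+4\varepsilon^2)} .$$
If $\varepsilon$ was chosen small enough, the right side is less than $-\rho$. Apply Lemma 2.3 with $\sigma=-\rho$ and add the two inequalities in (2.3). This proves (i).

*Step 3. The rule (3.3) is separating.*

Fix $i$ and put $K=(I-\lambda A_i)^k$. Let $y_1=x$, $a_j=A_iy_j$ and $y_{j+1}=y_j-\lambda a_j$, so that $x-Kx=\lambda\sum_{j=1}^ka_j$. Since $\|a_{j+1}-a_j\|\le\lambda\|a_j\|$, we have $\|a_j-a_1\|\le\omega\|a_1\|$ for $j\le k$. Consequently,
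$$\langle a_j,a_l\rangle=\Big\|\frac{a_j+a_l}2\Big\|^2-\Big\|\frac{a_j-a_l}2\Big\|^2\ge(1-2\omega)\|a_1\|^2 .$$
For $p\in\Omega(A)$, monotonicity gives
$$\sum_j\langle a_j,x-p\rangle=\sum_j\langle a_j,y_j-p\rangle+\lambda\sum_{l<j}\langle a_j,a_l\rangle\ge\frac{\lambda k(k-1)(1-2\omega)}2\|A_ix\|^2 .$$
Summing over $i$ proves (1.2).

*Step 4. Proof of (3.4).*

Run the same recursion from two points whose difference is $v$. Let $z_j$ and $m_j$ be the differences of the queries and of the values. Then $v=z_j+\lambda\sum_{l<j}m_l$, $\ \langle m_j,z_j\rangle\ge0$, and $\|m_j\|\le L_i\|z_j\|\le L_i(1+\omega)\|v\|$. Hence
$$\sum_j\langle m_j,v\rangle\ge\lambda\sum_{l<j}\langle m_j,m_l\rangle\ge-\frac\lambda2\sum_j\|m_j\|^2\ge-\frac{\lambda k}2(1+\omega)^2L_i^2\|v\|^2 .$$
Multiplying by $\lambda$ and by the constant in (3.3), and summing over $i$, gives (3.4). □

**Remark 3.1** The map $(I-\lambda A_i)^k$ results from the $K$-mapping recursion $U_j=\lambda_jT_jU_{j-1}+(1-\lambda_j)U_{j-1}$, $U_0=I$, of Kangtunyakarn (2011), with $T_j=I-A_i$ and $\lambda_j=\lambda$. Thus the optimal constant is approached by two ingredients of the method of Khan et al. (2018), used in a different order: one first forms a $K$-mapping for each operator, and then adds.

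## 4 Applications

The method of Khan et al. (2018) takes a proximal step for the combined problem. For a rule $R$, this step solves $z+rR_Az=y$. If $R$ is separating, then for every $p\in\Omega(A)$,
$$\|z-p\|^2+2r\sum_{i=1}^N\|A_iz\|^2\le\|y-p\|^2. \tag{4.1}$$
So $r$ measures the guaranteed progress of one step. Theorem 3.2 gives the threshold up to which the subproblem can be kept monotone.

**Theorem 4.1** *Let $H$ be infinite-dimensional, let $k\ge2$ and $r>0$, and consider the systems with $\sum_iL_i^2\le1$.*

(i) *If $r>k-1$, no separating rule with at most $k$ evaluations of each operator makes $I+rR_A$ monotone for all these systems.*

(ii) *If $r<k-1$ and $R$ is the rule (3.3) with sufficiently small $\lambda$, then $I+rR_A$ is strongly monotone and bijective for all these systems. In that case, let $x_0,x_1\in H$ and*
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(I+rR_A)^{-1}y_n,$$
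*where $\theta_n\ge0$ and $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$. Then $\{x_n\}$ converges weakly to a point of $\Omega(A)$.*

**Proof** Part (i) is Theorem 3.2(i) with $\rho=1/r$. In (ii), strong monotonicity follows from (3.4), and a strongly monotone Lipschitz operator on $H$ is bijective.

The convergence argument is the standard one of Opial (1967). By (4.1),
$$\|x_{n+1}-p\|\le\|x_n-p\|+\theta_n\|x_n-x_{n-1}\|\qquad(p\in\Omega(A)).$$
Hence $\|x_n-p\|$ converges, and $\|y_n-p\|$ has the same limit. Then (4.1) gives $A_ix_n\to0$. Every weak cluster point $q$ therefore satisfies $\langle A_iy,y-q\rangle\ge0$ for all $y$, so $A_iq=0$ by continuity. If $q$ and $q'$ are two weak cluster points, then $\|x_n-q\|^2-\|x_n-q'\|^2$ converges, which forces $q=q'$. □

## 5 Examples

The following examples show that the obstruction in Corollary 3.1 disappears when the inputs are restricted or the class of procedures is enlarged.

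**Example 5.1** (Affine inputs) For affine systems, each operator $A_i(I-\frac12A_i)$ is inverse strongly monotone (Gorbunov et al. 2022). It has the same zeros as $A_i$, because $\|A_i(x-\frac12A_ix)-A_ix\|\le\frac12\|A_ix\|$. The sum of these operators is therefore monotone with zero set $\Omega(A)$. Thus two evaluations of each operator suffice for affine inputs. The failure on the linear system of Corollary 3.1 is forced by the requirement that the rule also handle nonlinear inputs.

**Example 5.2** (Infinitely many evaluations) The operator $\sum_i\big(I-(I+\frac12A_i)^{-1}\big)$ is a sum of 1-inverse strongly monotone operators, and its zero set is $\Omega(A)$. Each resolvent is the limit of the iteration $y\mapsto x-\frac12A_iy$ started at $x$. So this operator is a pointwise limit of rules, and finiteness cannot be omitted from Definition 2.2.

**Example 5.3** (Queries outside the span) Let $H$ be separable. Let $(i_n,y_n)$ enumerate the pairs consisting of an index and a point of a countable dense set. Put
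$$g_n=\frac{A_{i_n}y_n}{2^n(1+\|A_{i_n}y_n\|)(1+\|y_n\|)},\qquad f(x)=\sup_n\max\{0,\langle g_n,x-y_n\rangle\}.$$
The $n$th term is at most $2^{-n}(1+\|x\|)$. The function $f$ is convex, and it vanishes on $\Omega(A)$ by monotonicity. If $A_ix\ne0$, then $\langle A_iy,x-y\rangle>0$ for $y$ near $x-\frac12A_ix$, so $f(x)>0$.

Consider the following procedure. Evaluate all $A_ix$, and return $0$ if they all vanish. Otherwise, compute the terms in order until the bound on the remaining terms falls below a positive term already found. Then return $g_n$ for the first maximizing $n$.

This takes finitely many evaluations and returns a subgradient of $f$ at $x$. The resulting operator is monotone, and its zero set is exactly $\Omega(A)$. So the linear-span condition cannot be omitted from Theorem 3.1(ii) or Corollary 3.1.

## 6 Conclusion

For monotone 1-Lipschitz operators with a common zero in an infinite-dimensional Hilbert space, the weighted sum is the only finite deterministic linear-span rule that preserves monotonicity. The false solutions of the combination used by Khan et al. (2018) therefore cannot be removed by any monotonicity-preserving formula of this kind. Removing them through inequality (1.2), with $k\ge2$ evaluations of each operator, costs a relative monotonicity defect whose infimum is exactly $1/(k-1)$. Our proofs do not cover rules designed for one fixed finite dimension, procedures with a bounded number of queries outside the span, or combinations whose output is a general bifunction.
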